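\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\PF}{\mathsf{P}(\mathcal{F})}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\FT}[1]{\mathsf{F}\{#1\}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\Xt}{\widetilde{\boldsymbol{X}}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\renewcommand{\labelenumi}{\roman{enumi})}

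\begin{document}

\title{Learnability of Low-Frequency Distribution Families from Noisy Samples: A Short Proof without Sample Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovering a density on $\R^d$ from samples blurred by additive noise is a classical statistical problem. In 2025, Boushehrian and Najafi gave an $\ell_2$ guarantee for every family that is sample compressible, has a Lipschitz decoder, and satisfies a low-frequency property. Their proof quantizes the noise, builds a compression scheme for the noisy family, runs hypothesis selection, and ends with a Fourier argument.

In this work, we replace the first three stages by the concentration of one average in $L^2$. The resulting proof takes half a page, uses only the low-frequency property, and needs $\mathcal{O}(\epsilon^{-2}\log(e/\delta))$ samples. The original statement also needs a correction: we show that it is false if its hidden constant is universal. Our argument proves the original inequality verbatim when that constant may depend on the noise and the frequency cutoff. With universal constants, it proves exactly the bound that the original proof gives once its Fourier step is repaired by Young's inequality.
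\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Sample complexity bounds for a distribution family $\cF$ usually start from some measure of its size, such as a covering number or the VC dimension of an associated set system \cite{DL01}. Ashtiani et al.\ \cite{ABH18} added \emph{sample compressibility} to this list. If every member of $\cF$ can be approximately rebuilt from a few of its samples and a few bits, then one can list all possible reconstructions and select a good one using fresh data. This gave nearly tight bounds for Gaussian mixtures. Saberi et al.\ \cite{SNMK23} combined the method with a Fourier argument to learn simplices under Gaussian noise.

Boushehrian and Najafi \cite{BN25} extended that approach to general families and a general noise density $G$. Their main theorem \cite[Theorem 2.13]{BN25} first learns the noisy density $f^**G$ in total variation (TV), and then deduces an $\ell_2$ bound for the target $f^*$.\footnote{A version devoted to additive noise appeared as \cite{BN26}. Our numbering and corrections refer to the arXiv text of June 2025, which we have not compared with the conference text. The separate adversarial result \cite[Theorem 3.2]{BN25} is not the subject of this paper.} Almost all of the work, and both assumptions on the decoder, go into the TV guarantee. The last stage, however, only needs an $\ell_2$ estimate of a \emph{smoothed} copy of $f^**G$. A sample average provides one, however large $\cF$ is. This observation is the basis of our proof.

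\textbf{Minimum distance estimation from noisy samples.} The tools we use are known. Our estimator minimizes a maximum mean discrepancy (MMD). Error bounds for such estimators that do not depend on the model are due to Briol et al.\ \cite{BBDG19} and Ch\'erief-Abdellatif and Alquier \cite{CA22}. Closest to our setting, Vashistha et al.\ \cite{VPSF26} apply the method to noise-convolved models, and Vashistha, Sarkar and Farahi \cite{VSF26} obtain an oracle inequality and $L^2$ rates under Sobolev smoothness. The first two steps of our proof are the standard argument of these papers, which we reproduce in full. Deconvolution kernels go back to \cite{CH88,SC90}, and the use of a low-frequency condition comes from \cite{SNMK23,BN25}. Our contribution is to show that these tools alone prove the theorem of \cite{BN25}, and to determine in which sense that theorem holds.

\subsection{Summary of Results}

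\textbf{A short proof}: Theorem \ref{thm:main} shows that $n\ge\log(e/\delta)/(36\epsilon^2)$ noisy samples suffice to guarantee
\[
\norm{\fh-f^*}_2\le \epsilon\cdot\inf_{(\alpha,\xi)\in\PF}\frac{24\norm{K}_2}{B_{G*K}(\alpha)\sqrt{1-\xi}}
\]
with probability at least $1-\delta$. Here $K$ is any square-integrable kernel, $\PF$ describes the low-frequency property, and $B_{G*K}(\alpha)$ is the smallest Fourier modulus of $G*K$ at frequencies up to $\alpha$. No compression scheme is assumed, and the noise need not be symmetric or have independent coordinates.
\\[1.5mm]
\textbf{The original inequality}: Corollary \ref{cor:printed} gives the inequality printed in \cite{BN25}, with a constant in the sample size that depends only on $G$ and a frequency cutoff. We do not prove it with a universal constant, because that statement is false (Claim \ref{claim:false}).
\\[1.5mm]
\textbf{Bounded noise}: As a complement, Proposition \ref{prop:bounded} shows that compression gives a second corrected bound under the extra hypothesis that $G$ is bounded. Neither it nor Claim \ref{claim:false} is used in the main proof.

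\medskip
Sections \ref{sec:prelim}--\ref{sec:problem} fix the tools and the model. Section \ref{sec:noise} contains the main theorem and its complete proof. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusions} concludes. The two complementary results are proved in Appendix \ref{app:proofs}.

\subsection{Preliminaries: Two Standard Inequalities}
\label{sec:prelim}

Besides Plancherel's identity, the main proof uses two facts. The first is Young's inequality, $\norm{u*K}_2\le\norm{u}_1\norm{K}_2$ for $u\in L^1(\R^d)$ and $K\in L^2(\R^d)$. The second is the following.

\begin{theorem}[McDiarmid \cite{McD89}]
\label{thm:mcd}
Let $D$ be a function of $n$ independent random variables that changes by at most $c$ when any one of them is changed. Then $D\le\E D+c\sqrt{(n/2)\log(1/\delta)}$ with probability at least $1-\delta$.
\end{theorem}

\subsection{Notations}

The Fourier transform is $\FT{g}(\bw)=\int g(\bx)e^{-i\bx\cdot\bw}\,\mathrm{d}\bx$, extended to $L^2(\R^d)$ as usual. For $\alpha>0$, define
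\[
\norm{g}_{\le\alpha}^2\triangleq\frac{1}{(2\pi)^d}\int_{\norm{\bw}_2\le\alpha}|\FT{g}(\bw)|^2\,\mathrm{d}\bw,
\qquad
B_g(\alpha)\triangleq\operatorname*{ess\,inf}_{\norm{\bw}_2\le\alpha}|\FT{g}(\bw)|.
\]
Plancherel's identity gives $\norm{g}_{\le\alpha}\le\norm{g}_2$. We write $\TV(p,q)=\frac12\norm{p-q}_1$. An upper bound with a zero denominator is read as $+\infty$.

\subsection{Formal Problem Definition}
\label{sec:problem}

The learner knows a family $\cF\subseteq L^2(\R^d)$ of probability densities and a noise density $G$. It observes $\Xt_i=\boldsymbol{X}_i+\boldsymbol{\zeta}_i$ for $i=1,\ldots,n$, where $\boldsymbol{X}_i\sim f^*$ for an unknown $f^*\in\cF$, $\boldsymbol{\zeta}_i\sim G$, and all these variables are independent. It must return some $\fh\in\cF$ close to $f^*$ in $\ell_2$. Running time is not restricted.

\begin{assumption}[Low-Frequency Property {\cite[Assumption 2.9]{BN25}}]
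\label{ass:low}
For some $\alpha>0$ and $\xi<1$,
\begin{equation}
\label{eq:low}
\norm{p-q}_{\le\alpha}\ge\sqrt{1-\xi}\,\norm{p-q}_2\qquad\text{for all }p,q\in\cF.
\end{equation}
We write $\PF$ for the set of all such pairs $(\alpha,\xi)$.
\end{assumption}

By Plancherel's identity, \eqref{eq:low} says that at most a fraction $\xi$ of the energy of $p-q$ lies above frequency $\alpha$, which is the form used in \cite{BN25}. That paper also allows $\xi$ to be a function of $\norm{p-q}_2$. We allow this too, unless stated otherwise. In an error bound, such a $\xi$ is evaluated at $\norm{\fh-f^*}_2$.

\section{Additive Noise Model}
\label{sec:noise}

We recall the original statement in Section \ref{sec:original}, give our proof in Section \ref{sec:main}, and compare the two in Section \ref{sec:discussion}.

\subsection{The Original Statement}
\label{sec:original}

In addition to Assumption \ref{ass:low}, the theorem of \cite{BN25} has the following hypotheses.

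\begin{assumption}[Compression with a Lipschitz Decoder]
\label{ass:comp}
There are functions $\tau,t,m:(0,1)\to\mathbb{N}$, a constant $r\ge0$, and a decoder $\cJ$ with values in $\cF$ such that, for all $f\in\cF$ and $\epsilon,\delta\in(0,1)$:
\begin{enumerate}
\item With probability at least $1-\delta$, an i.i.d.\ sample from $f$ of size at least $m(\epsilon)\log(1/\delta)$ contains a sequence $\mathbf{L}$ of $\tau(\epsilon)$ points such that $\TV(\cJ(\mathbf{L},\mathbf{B}),f)\le\epsilon$ for some string $\mathbf{B}$ of at most $t(\epsilon)$ bits.
\item If $\TV(\cJ(\mathbf{L},\mathbf{B}),f)\le\frac12$, then $\TV(\cJ(\mathbf{L},\mathbf{B}),\cJ(\mathbf{L}',\mathbf{B}))\le\frac r2\norm{\mathbf{L}-\mathbf{L}'}_2$ for all $\mathbf{L}'\in\R^{d\tau(\epsilon)}$.
\end{enumerate}
Moreover, $G\in L^2(\R^d)$ has i.i.d.\ symmetric coordinates with distribution function $\Phi_G$.
\end{assumption}

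Evaluate $\tau,t,m$ at $\epsilon$, and put $R\triangleq\big|\Phi_G^{-1}\big(\delta/(8dm\log\frac4\delta)\big)\big|$. With its hidden constant written as $C$, the sample size in \cite[Theorem 2.13]{BN25} is
\begin{equation}
\label{eq:n}
n\ge C\left(m\log\tfrac4\delta+\frac{1}{\epsilon^2}\left[\log\tfrac{12}{\delta}+(\tau+t)\log\left(m\log\tfrac4\delta\right)+d\tau\log\left(\tfrac{rR\sqrt{d\tau}}{\epsilon}\right)\log\left(m\log\tfrac1\delta\right)\right]\right),
\end{equation}
where we read each logarithm as being at least $1$. The conclusion is that a deterministic algorithm achieves, with probability at least $1-\delta$,
\begin{equation}
\label{eq:printed}
\norm{\fh-f^*}_2\le\epsilon\cdot\inf_{(\alpha,\xi)\in\PF}\frac{24}{\sqrt{B_G(\alpha)(1-\xi)}}.
\end{equation}

\subsection{\texorpdfstring{$\ell_2$-Learnability of $\cF$}{L2-Learnability of F} without Compression}
\label{sec:main}

\begin{theorem}[Main Result]
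\label{thm:main}
Let $\cF$ satisfy Assumption \ref{ass:low}, let $G$ be any density, and let $K\in L^2(\R^d)$ be nonzero. There is a deterministic estimator $\fh\in\cF$ with the following property. For all $f^*\in\cF$, $\epsilon>0$ and $\delta\in(0,1)$, if
\[
n\ge\frac{\log(e/\delta)}{36\,\epsilon^2},
\]
then with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
\norm{\fh-f^*}_2\le\epsilon\cdot\inf_{(\alpha,\xi)\in\PF}\frac{24\norm{K}_2}{B_{G*K}(\alpha)\sqrt{1-\xi}}.
\end{equation}
\end{theorem}

\begin{proof}
Form the kernel average $Z\triangleq\frac1n\sum_{i=1}^nK(\cdot-\Xt_i)$. Let $\fh$ minimize $\norm{Z-f*G*K}_2$ over $f\in\cF$, up to an additive error of $\norm{K}_2/(2\sqrt n)$.\footnote{For a measurable deterministic rule, fix an $L^1$-dense sequence in $\cF$ and take its first member that qualifies. One exists because $f\mapsto f*G*K$ is continuous from $L^1$ to $L^2$, by Young's inequality.}

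\emph{Step 1: the average concentrates.} The functions $K(\cdot-\Xt_i)$ are i.i.d.\ vectors in $L^2(\R^d)$, with norm $\norm{K}_2$ and mean $f^**G*K$. Let $D\triangleq\norm{Z-f^**G*K}_2$. Variances of independent vectors add, so $\E D^2\le\norm{K}_2^2/n$. Changing one sample changes $D$ by at most $2\norm{K}_2/n$. By Theorem \ref{thm:mcd} and Cauchy--Schwarz, with probability at least $1-\delta$,
\[
D\le\norm{K}_2\,\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt n}\le\norm{K}_2\sqrt{\frac{3\log(e/\delta)}{n}}\le6\sqrt3\,\epsilon\norm{K}_2.
\]

\emph{Step 2: the triangle inequality.} Put $h\triangleq\fh-f^*$. Since $f^*$ competes in the minimization,
\begin{equation}
\label{eq:smooth}
\norm{h*G*K}_2\le2D+\frac{\norm{K}_2}{2\sqrt n}\le(12\sqrt3+3)\,\epsilon\norm{K}_2\le24\epsilon\norm{K}_2.
\end{equation}

\emph{Step 3: low frequencies survive.} The Fourier transform turns convolution into multiplication. Hence, for every $(\alpha,\xi)\in\PF$,
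\begin{equation}
\label{eq:fourier}
\norm{h*G*K}_2\ge\norm{h*G*K}_{\le\alpha}\ge B_{G*K}(\alpha)\norm{h}_{\le\alpha}\ge B_{G*K}(\alpha)\sqrt{1-\xi}\,\norm{h}_2.
\end{equation}
Combining \eqref{eq:smooth} and \eqref{eq:fourier} gives \eqref{eq:main}.
\end{proof}

Two kernels are especially useful. If $G\in L^2(\R^d)$, the choice $K=G$ needs no knowledge of $\PF$ and gives
\[
\norm{\fh-f^*}_2\le\epsilon\cdot\inf_{(\alpha,\xi)\in\PF}\frac{24\norm{G}_2}{B_G(\alpha)^2\sqrt{1-\xi}}.
\]
The second is the deconvolution kernel $K_\alpha$, defined when $B_G(\alpha)>0$. Its Fourier transform is $1/\FT{G}$ on the ball $\norm{\bw}_2\le\alpha$ and zero elsewhere. Thus
\begin{equation}
\label{eq:V}
B_{G*K_\alpha}(\alpha')=1\quad(0<\alpha'\le\alpha),
\qquad
\norm{K_\alpha}_2^2=V_G(\alpha)\triangleq\frac1{(2\pi)^d}\int_{\norm{\bw}_2\le\alpha}\frac{\mathrm{d}\bw}{|\FT{G}(\bw)|^2}.
\end{equation}

\begin{corollary}[The Original Inequality]
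\label{cor:printed}
Under Assumption \ref{ass:low} alone, a deterministic estimator achieves \eqref{eq:printed} with probability at least $1-\delta$ whenever $n\ge C\epsilon^{-2}\log(e/\delta)$, and in particular under \eqref{eq:n}, in each of the following cases.
\begin{enumerate}
\item The infimum is over all pairs with constant $\xi$, and $C=B_G(\alpha_0)V_G(\alpha_0)/9$, where $(\alpha_0,\xi_0)$ attains the infimum within a factor of $2$. (If the infimum is infinite, there is nothing to prove.)
\item The infimum is over all pairs with $\alpha\le\alpha_0$, including function-valued $\xi$, and $C=V_G(\alpha_0)/36$, where $\alpha_0$ is any cutoff with $B_G(\alpha_0)>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $K=K_{\alpha_0}$ and with $\epsilon/(6\sqrt C)$ in place of $\epsilon$. By \eqref{eq:V}, the error is at most $4\epsilon\sqrt{V_G(\alpha_0)/(C(1-\xi))}$ for every pair with $\alpha\le\alpha_0$. In case i), the pair $(\alpha_0,\xi_0)$ gives $12\epsilon/\sqrt{B_G(\alpha_0)(1-\xi_0)}$, which suffices. In case ii), the bound is $24\epsilon/\sqrt{1-\xi}$, and $B_G(\alpha)\le1$.
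\end{proof}

\subsection{Discussion and Limitations}
\label{sec:discussion}

\begin{remark}[Comparison with the original proof]
\label{rem:compare}
Quantization, compression and hypothesis selection are used in \cite{BN25} to show that $u\triangleq(\fh-f^*)*G$ satisfies $\norm{u}_1\le24\epsilon$. The proof of \cite[Lemma A.4]{BN25} then uses $\norm{u}_2\le\norm{u}_1$. This holds for sequences but fails for functions, as the uniform density on $[0,\frac12]$ shows. That proof also identifies $\inf|\FT{G}|^2$ with $B_G$, which is defined without the square.

The valid substitute is Young's inequality, which gives $\norm{u*K}_2\le24\epsilon\norm{K}_2$ for a kernel $K$ of one's choice. This is exactly \eqref{eq:smooth}. So for each $K$, Theorem \ref{thm:main} has the same conclusion as the repaired proof, including the constant $24$. It needs only one term of \eqref{eq:n}, and no part of Assumption \ref{ass:comp}.
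\end{remark}

These two slips affect the statement as well as the proof. The next claim shows that the qualifications in Corollary \ref{cor:printed} cannot be dropped.

\begin{claim}[Necessity of a Correction]
\label{claim:false}
Let $d=1$ and $\delta=1/4$, and let the noise be Gaussian. Under Assumptions \ref{ass:low} and \ref{ass:comp}, the sample size \eqref{eq:n} does not suffice for \eqref{eq:printed} in any of the following readings.
\begin{enumerate}
\item $C$ depends only on $G$, and $\xi$ is constant.
\item $C$ is universal, $\xi$ is constant, and $B_G(\alpha)$ in \eqref{eq:printed} is replaced by any fixed power of it.
\item $C$ depends on both $\cF$ and $G$, and the infimum includes function-valued $\xi$ with unbounded $\alpha$.
\end{enumerate}
\end{claim}

The proof is in Appendix \ref{app:claim}. If $G$ is bounded, there is a second way to correct \eqref{eq:printed}. This one does use compression, together with a selection rule different from that of \cite{BN25}.

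\begin{proposition}[Bounded Noise]
\label{prop:bounded}
Let Assumptions \ref{ass:low} and \ref{ass:comp} hold, and let $\norm{G}_\infty<\infty$. If \eqref{eq:n} holds with a sufficiently large universal $C$, then a deterministic algorithm achieves, with probability at least $1-\delta$,
\[
\norm{\fh-f^*}_2\le\epsilon\cdot\inf_{(\alpha,\xi)\in\PF}\frac{12\sqrt{\norm{G}_\infty}}{B_G(\alpha)\sqrt{1-\xi}}.
\]
\end{proposition}

The proof is in Appendix \ref{app:bounded}. This bound can improve on Theorem \ref{thm:main} when the cutoff is large. It diverges as the noise level tends to zero, whereas the bound from $K_\alpha$ stays finite.

\begin{remark}
Lipschitz decodability is called minimax necessary in \cite[Claim 2.5]{BN25}, on the evidence of Gaussians with arbitrarily small variance. This does not conflict with Theorem \ref{thm:main}. That example concerns TV error, and it also violates Assumption \ref{ass:low}.
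\end{remark}

\section{Some Theoretical Examples}
\label{sec:examples}

\textbf{Gaussian and Laplace noise.} Let $v_d$ be the volume of the unit ball divided by $(2\pi)^d$. Then $V_G(\alpha)\le v_d\alpha^d/B_G(\alpha)^2$. For $G=\mathcal{N}(\boldsymbol{0},\sigma^2\boldsymbol{I}_d)$ we have $B_G(\alpha)=e^{-\sigma^2\alpha^2/2}$. For i.i.d.\ $\mathrm{Laplace}(\sigma)$ coordinates, the AM--GM inequality gives $B_G(\alpha)=(1+\sigma^2\alpha^2/d)^{-d}$. Fix $(\alpha,\xi)\in\PF$. Theorem \ref{thm:main} with $K=K_\alpha$ bounds the error in the two cases by
\[
24\epsilon\sqrt{\frac{v_d\alpha^d\,e^{\sigma^2\alpha^2}}{1-\xi}}
\qquad\text{and}\qquad
24\epsilon\sqrt{\frac{v_d\alpha^d}{1-\xi}}\left(1+\frac{\sigma^2\alpha^2}{d}\right)^{d}.
\]
Since $v_d\le(e/(2\pi d))^{d/2}$, we have $v_d\alpha^d\le1$ whenever $\alpha\le1.5\sqrt d$. For such a pair, the Gaussian bound of \cite[Corollary 2.14]{BN25} holds as printed, from $\log(e/\delta)/(36\epsilon^2)$ samples.
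\\[1.5mm]
\textbf{Mixtures with any number of components.} Let $\psi$ be a density whose Fourier transform vanishes outside the ball of radius $\alpha$, such as a product of Fej\'er kernels. Let $\cF$ consist of all mixtures of translates of $\psi$. Then $(\alpha,0)\in\PF$. If $B_G(\alpha)>0$, the same number of samples gives error $24\epsilon\sqrt{V_G(\alpha)}$, whatever the number and the locations of the components.

\section{Conclusions}
\label{sec:conclusions}

The low-frequency property is enough by itself for $\ell_2$-learning, provided that the Fourier transform of the noise does not vanish up to the cutoff. It reduces the problem to estimating the mean of a bounded random vector in a Hilbert space, where the size of $\cF$ plays no role. This yields the theorem of \cite{BN25}, with the necessary correction, from fewer assumptions and fewer samples.

\subsection{Open Problems}

\begin{itemize}
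\item Theorem \ref{thm:main} and Proposition \ref{prop:bounded} are better in different regimes. What is the optimal error for compressible families as a joint function of $G$, $\alpha$ and $\xi$?
\item Our estimator solves a least-squares problem over $\cF$, which is nonconvex in general. For which families can it be computed in polynomial time?
\end{itemize}

\appendix

\section{Proofs of Section \ref{sec:discussion}: Discussion and Limitations}
\label{app:proofs}

\subsection{Necessity of a Correction}
\label{app:claim}

\begin{proof}[Proof of Claim \ref{claim:false}]
We use oscillating perturbations, as is customary in lower bounds for deconvolution \cite{CH88,Fan91}; see also \cite[Claim 2.10]{BN25}. Let $G=\mathcal{N}(0,1)$, let $\varphi$ be the density of $\mathcal{N}(0,3)$, and put $N\triangleq\norm{\varphi}_2$ and $h_k(x)\triangleq\varphi(x)\sin(kx)$. Then $\varphi+ah_k$ is a density for $|a|\le1$. We need two facts.

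First, $|\FT{h_k}(\omega)|=\frac12\big|e^{-3(\omega-k)^2/2}-e^{-3(\omega+k)^2/2}\big|$. As $k\to\infty$, the share of each bump's energy that lies in $[-k,k]$ tends to $\frac12$, and the integral of their product $e^{-3\omega^2-3k^2}$ tends to zero. Hence $\norm{h_k}_{\le k}\to N/2$, and there is $k_0$ such that
\begin{equation}
\label{eq:hk}
N/3\le\norm{h_k}_{\le k}\le\norm{h_k}_2\le N\qquad(k\ge k_0).
\end{equation}

Second, let $X\sim\varphi$ and $\zeta\sim G$ be independent. Given $X+\zeta=y$, the law of $X$ is $\mathcal{N}(3y/4,3/4)$. Therefore
\[
\frac{(h_k*G)(y)}{(\varphi*G)(y)}=\E[\sin(kX)\mid X+\zeta=y]=e^{-3k^2/8}\sin(3ky/4).
\]
So the $\chi^2$-divergence of $(\varphi+ah_k)*G$ from $\varphi*G$ is at most $e^{-3k^2/4}$. For $n$ samples it is at most $(1+e^{-3k^2/4})^n-1$. Since $\TV\le\frac12\sqrt{\chi^2}$, we obtain:
\begin{quote}
$(\star)$ If $n=o(e^{3k^2/4})$ and $k$ is large, no test based on $n$ noisy samples distinguishes $\varphi$ from $\varphi+ah_k$ with both error probabilities at most $1/4$.
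\end{quote}

Take $\epsilon=e^{-k^2/3}$. Each family below has an $\epsilon$-cover in TV consisting of $\mathcal{O}(\log(2/\epsilon))$ of its members. A decoder that ignores the samples and reads an index into this cover satisfies Assumption \ref{ass:comp} with $\tau=m=r=1$ and $t=\mathcal{O}(\log(2/\epsilon))$. Hence \eqref{eq:n} is met by some $n=\mathcal{O}(Ck^2e^{2k^2/3})$, and $(\star)$ applies. Note also that $24\epsilon/\sqrt{B_G(k)}=24e^{-k^2/12}$.

\emph{Reading i).} Let $\cF=\{\varphi,\varphi+h_k\}$. By \eqref{eq:hk}, $(k,8/9)\in\PF$, and the two members are at least $N/3$ apart. The right side of \eqref{eq:printed} is at most $72e^{-k^2/12}$, which is less than $N/3$ for large $k$. So \eqref{eq:printed} forces $\fh=f^*$, contradicting $(\star)$.

\emph{Reading ii).} Keep this family, and fix $k$ large enough for $(\star)$. Multiply both the samples and the noise by $\lambda>0$, and take $r=1/\lambda$ and $\alpha=k/\lambda$. The testing problem, the bound \eqref{eq:n}, $B_G(\alpha)$ and $\xi$ are all unchanged. The $\ell_2$ distance between the two members is multiplied by $\lambda^{-1/2}$. For small $\lambda$ it exceeds the claimed error, which again contradicts $(\star)$.

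\emph{Reading iii).} Let $\cF$ consist of $f_\infty\triangleq\varphi$ and $f_j\triangleq\varphi+9^{-j}h_j$ for integers $j\ge k_0$. This family does not depend on $k$, and it has the required covers because $\TV(f_j,\varphi)\le9^{-j}$. Put $\rho_j\triangleq\frac29\,9^{-j}N$. For $j<l\le\infty$, \eqref{eq:hk} and the triangle inequality give
\[
\rho_j\le\norm{f_j-f_l}_{\le j}\le\norm{f_j-f_l}_2\le5\rho_j.
\]
The intervals $[\rho_j,5\rho_j]$ are disjoint, so the distance determines $j$. At the cutoff $\alpha=k$, we may therefore take $\xi=24/25$ for all distances at least $\rho_k$. For each $j>k$, some $\xi<1$ works on $[\rho_j,5\rho_j]$, because $\inf_{l>j}\norm{f_j-f_l}_{\le k}>0$. Indeed, each term is positive since $\FT{f_j-f_l}$ is analytic and not identically zero, and the terms converge to the one with $l=\infty$. This defines a pair $(k,\xi)\in\PF$.

Under \eqref{eq:printed}, an error of at least $\rho_k$ would be at most $120e^{-k^2/12}$, which is impossible for large $k$. So $\norm{\fh-f^*}_2<\rho_k$. Every other member of $\cF$ is at distance at least $\rho_k$ from $f_k$. Checking whether $\fh=f_k$ therefore distinguishes $f_k$ from $\varphi$, contradicting $(\star)$.
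\end{proof}

\subsection{Bounded Noise}
\label{app:bounded}

We combine the noise quantization of \cite{BN25} with standard least-squares selection (see \cite{Mas07}). We use Bernstein's inequality \cite[Theorem 2.10]{BLM13} in the following form. If $U_1,\ldots,U_n$ are i.i.d.\ with $|U_1|\le A$ and $\E U_1^2\le w$, then with probability at least $1-e^{-x}$ their average exceeds $\E U_1$ by at most $\sqrt{2wx/n}+Ax/(3n)$.

\begin{proof}[Proof of Proposition \ref{prop:bounded}]
Put $A\triangleq\norm{G}_\infty$ and $b\triangleq\epsilon\sqrt A$, and note that $\norm{G}_2\le\sqrt A$. By \eqref{eq:fourier} with $G$ in place of $G*K$, it suffices to achieve $\norm{(\fh-f^*)*G}_2\le12b$. If $\epsilon>1/2$, every $\fh\in\cF$ does so by Young's inequality. Assume $\epsilon\le1/2$.

\emph{Candidates.} Set aside $n_0\triangleq\lceil m\log(4/\delta)\rceil\le2m\log(4/\delta)$ samples. Let $\eta\triangleq\epsilon/(r\sqrt{d\tau})$, and let $I$ be an $\eta$-net of $[-R,R]$ with at most $1+R/\eta$ points (one point if $r=0$). List all densities $\cJ(\widetilde{\mathbf{L}}-\boldsymbol{z},\mathbf{B})$, where $\widetilde{\mathbf{L}}$ is a sequence of $\tau$ of these noisy samples, $\boldsymbol{z}\in I^{d\tau}$, and $\mathbf{B}$ has at most $t$ bits. The list has at most $M\triangleq n_0^\tau2^{t+1}|I|^{d\tau}$ entries.

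Except with probability $\delta/4$, the clean samples contain a sequence $\mathbf{L}$ as in Assumption \ref{ass:comp}. Except with probability $\delta/2$, all $dn_0$ noise coordinates lie in $[-R,R]$. When both events occur, some $\widetilde{\mathbf{L}}-\boldsymbol{z}$ is within Euclidean distance $\eta\sqrt{d\tau}$ of $\mathbf{L}$. Its candidate $f_0$ satisfies $\TV(f_0,f^*)\le3\epsilon/2$, so $v\triangleq(f_0-f^*)*G$ has $\norm{v}_2\le3b$. Condition on such a first batch.

\emph{Selection.} By \eqref{eq:n}, at least $\epsilon^{-2}\log(4M/\delta)$ samples remain. Let $\widehat\E$ denote their empirical mean, and let $\E$ denote the mean under $f^**G$. Output the candidate $\fh$ that minimizes $\norm{f*G}_2^2-2\widehat\E[f*G]$. For a candidate $f$, the function $u=(f-f_0)*G$ satisfies $|u|\le A$ and $\E u^2\le A\norm{u}_2^2$. Bernstein's inequality and a union bound show that, except with probability $\delta/4$, every candidate satisfies
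\[
\widehat\E u-\E u\le\sqrt2\,b\norm{u}_2+b^2/3.
\]
Take $u=(\fh-f_0)*G$. Comparing the objective at $\fh$ and at $f_0$ gives
\[
\norm{u}_2^2\le2(\widehat\E u-\E u)-2\langle v,u\rangle\le(2\sqrt2+6)\,b\norm{u}_2+\tfrac23b^2.
\]
Hence $\norm{u}_2\le9b$, and $\norm{(\fh-f^*)*G}_2=\norm{u+v}_2\le12b$. The failure probabilities sum to $\delta$.
\end{proof}

\end{document}
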